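# Minimax designs for Gaussian nonparametric regression — the uniform distribution and the value of a second stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of experiments for estimating the $v$th derivative of $g$ in the model $Y_i=g(t_i)+\sigma(t_i)\varepsilon_i$ with Gaussian errors. The criterion is the maximum weighted integrated mean squared error, where $g^{(k)}$, $k>v$, ranges over an $L^r$-ball and $\sigma^2$ over a convex set. All estimators and all sequential designs compete. For $r=2$ and a bound on $\int\sigma^2$, we show that the design density of Biedermann and Dette, randomized and refined near the boundary, remains asymptotically minimax, and we find the exact constant. Our main result is that this property is lost below $r=2$. If $\max\{1,(4v+2)/(2k+1)\}<r<2$ and the variance functions form a compact convex set of positive continuous functions, then no sequence of non-sequential designs is asymptotically minimax, although such designs attain the optimal rate. If in addition the variance is known and constant, a two-stage procedure beats every non-sequential procedure by a fixed factor for all large sample sizes.

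Keywords and phrases: Nonparametric regression, minimax designs, sequential designs, two-stage designs, Sobolev balls, Pinsker's constant

AMS Subject Classifications: Primary 62K05; Secondary 62G08, 62L05

## 1 Introduction

Suppose that we observe

$$Y_i=g(t_i)+\sigma(t_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\varepsilon_i$ are independent standard normal variables and the experimenter chooses the points $t_i\in[0,1]$. The aim is to estimate $g^{(v)}$, and squared errors are integrated against a positive continuous weight function $w$.

For a kernel estimator, Müller (1984) found the best design density when $g$ and $\sigma$ are given. It can be approximated sequentially [see Cheng, Hall and Titterington (1998) or Zhao and Yao (2012)]. Biedermann and Dette (2000) instead maximized Müller's criterion over a class of pairs $(g,\sigma)$. Under bounds on $\int\sigma^2$ and $\int (g^{(k)})^2w$ they proved that the minimax density is proportional to $w$, and hence uniform if $w\equiv1$. Their theorem concerns one estimator, whose bandwidth depends on the unknown functions. It compares only designs generated by a density, and it takes the maximum after the limit $n\to\infty$. We ask what remains true without these restrictions, and in particular whether a design fixed in advance can be minimax at all.

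The sharp results known to us concern $L^2$-Sobolev balls and build on Pinsker (1980) and Golubev and Nussbaum (1990). Golubev (1992) proved that sequential designs are asymptotically no better than the equidistant design on such a ball. In heteroscedastic models the best density is proportional to $\sigma$ and can be learned sequentially [see Efromovich (2007, 2008)]. For other classes, sequential and non-sequential designs have been compared through their rates of convergence. Castro, Willett and Nowak (2006) showed that the rate cannot be improved on Hölder classes. Bull (2013) obtained faster rates, for a local supremum loss, on classes of functions whose irregularities are detectable.

Section 2 introduces the criterion, and Section 3 contains two results. Theorem 3.1 removes the restrictions above from the $L^2$ part of the theorem of Biedermann and Dette. It covers general convex sets of variance functions having a positive least favourable element, and its proof follows the methods of Pinsker, Golubev and Nussbaum.

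Theorem 3.2 is the main result. It concerns $L^r$-balls with $r<2$, in a range where the rate of convergence is the same as for $r=2$. For the estimation of $g$ itself this range is $1<r<2$. For compact convex sets of positive variance functions, we show that a second stage of sampling strictly reduces the asymptotic minimax risk. This happens even for known constant variance, so Golubev's theorem does not extend to these balls. The proof needs neither the minimax constant nor the best non-sequential design.

We do not settle the case $r>2$. Example 3.4 does, however, correct the density given by Biedermann and Dette for their supremum norm class.

## 2 The maximum integrated mean squared error of an arbitrary procedure

Fix integers $0\le v<k$ and a number $\eta>0$, and put

$$d=k-v,\qquad \alpha=\frac{2d}{2k+1},\qquad r_0=\max\Big\{1,\frac{4v+2}{2k+1}\Big\}.$$

We write $\|f\|^2=\int_0^1f^2w$, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_r$ for the unweighted $L^r$-norm. For a nonempty convex set $\Sigma$ of nonnegative continuous functions let

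$$\mathcal F_r=\big\{(g,\sigma)\ \big|\ g\in C^k[0,1],\ \|\sqrt w\,g^{(k)}\|_r^2\le\eta,\ \sigma\ge0,\ \sigma^2\in\Sigma\big\}.\tag{2.1}$$

In a *sequential* design, $t_i$ may depend on the earlier observations and on an auxiliary random variable independent of the errors. In a *non-sequential* design it depends only on the auxiliary variable. Points may be repeated. A procedure consists of a design and an estimator $\hat g$ of $g^{(v)}$, which may also be randomized. Define

$$R_n^{\rm seq}=\inf\ \sup_{(g,\sigma)\in\mathcal F_r}E\|\hat g-g^{(v)}\|^2,\tag{2.2}$$

where the infimum is over all procedures with at most $n$ observations. Let $R_n^{\rm non}$ be the same infimum over non-sequential procedures. A sequence of designs is *asymptotically minimax* if, with suitable estimators, its maximum risk is $(1+o(1))R_n^{\rm seq}$. The letters $c,C$ denote positive constants that do not depend on $n$.

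The rate $n^{-\alpha}$ for $r>r_0$ is classical [see Nemirovskii (1985) and Donoho and Johnstone (1998)]. We need a fourth moment bound, and we prove it with level-dependent thresholds in the manner of Delyon and Juditsky (1996).

**Lemma 2.1** *Let $r_0<r<2$ and let $\Sigma$ be uniformly bounded. For large $n$ there are a deterministic design with at most $n$ points and an estimator $\tilde g$ such that $E\|\tilde g-g^{(v)}\|^4\le Cn^{-2\alpha}$ on $\mathcal F_r$.*

**Proof:** Let $H$ be the largest integer with $k2^H\le n$, and observe at the midpoints of $k2^H$ equal cells. On each dyadic interval $Q$ of length $2^{-l}$, $l\le H$, fit a polynomial of degree less than $k$ by least squares. Let $\hat P_Q$ be its $v$th derivative, extended by zero, and let $P_Q=E\hat P_Q$.

After rescaling $Q$ to $[0,1]$, the normalized Gram matrices are nonsingular and have a nonsingular limit as the number of points grows. Their inverses are therefore bounded. Taylor's formula and Hölder's inequality give

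$$\|g^{(v)}1_Q-P_Q\|\le C2^{-l(d+1/2-1/r)}\|g^{(k)}1_Q\|_r,\qquad E\|\hat P_Q-P_Q\|^2\le C4^{lv}/n.\tag{2.3}$$

Let $Q'$ be the parent of $Q$, and put $\hat D_Q=(\hat P_Q-\hat P_{Q'})1_Q$, $D_Q=E\hat D_Q$ and $N_Q=\|\hat D_Q-D_Q\|$. Then $EN_Q^2\le\nu_l^2:=C4^{lv}/n$. Choose $2^{l_0}\asymp n^{1/(2k+1)}$, put $\tau_l=(l-l_0)\nu_l$, and define

$$\tilde g=\sum_{|Q|=2^{-l_0}}\hat P_Q+\sum_{l_0<l\le H}\ \sum_{|Q|=2^{-l}}\hat D_Q\,1\{\|\hat D_Q\|>2\tau_l\}.$$

Without noise and thresholding, the sum telescopes to $\sum_{|Q|=2^{-H}}P_Q$. By (2.3), the squared distance of this function from $g^{(v)}$ is $O(1/n)$. The noise at level $l_0$ has fourth moment $O(n^{-2\alpha})$.

A thresholded term differs from $D_Q$ in norm by at most
$$3\min(\|D_Q\|,\tau_l)+3N_Q1\{N_Q>\tau_l\}.$$
At level $l=l_0+i$, (2.3) and the Gaussian tail bound yield

$$\sum_Q\min(\|D_Q\|,\tau_l)^2\le\tau_l^{2-r}\sum_Q\|D_Q\|^r\le Cn^{-\alpha}i^2\,2^{-i[r(k+1/2)-2v-1]},$$

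$$\Big\{E\Big(\sum_QN_Q^21\{N_Q>\tau_l\}\Big)^2\Big\}^{1/2}\le Cn^{-\alpha}2^{i(2v+1)}e^{-ci^2}.$$

Since $r>r_0$, the square roots of both bounds are summable in $i$. Minkowski's inequality completes the proof. □

## 3 Optimal designs in the class of all sequential designs

We begin with $r=2$ and assume the following.

**(S)** The functional $\sigma^2\mapsto\int\sigma\sqrt w$ attains its maximum over the uniform closure of $\Sigma$ at a strictly positive function $\sigma_*^2$.

This holds for every compact convex set of positive functions. It also holds for the $L^2$ class of Biedermann and Dette (see Example 3.4). Put

$$D=\Big(\int_0^1\sigma_*\sqrt w\Big)^2,\qquad f^*=\frac{\sigma_*\sqrt w}{\sqrt D},\qquad \Gamma=\frac{\{(2k+1)\eta\}^{1-\alpha}}{2v+1}\Big\{\frac{dD}{\pi(k+v+1)}\Big\}^{\alpha}.$$

**Theorem 3.1** *Let $r=2$ and assume (S). Then*

$$\lim_{n\to\infty}n^\alpha R_n^{\rm seq}=\lim_{n\to\infty}n^\alpha R_n^{\rm non}=\Gamma .$$

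*The limit is attained by a linear estimator and a randomized non-sequential design with distinct points. For every asymptotically minimax sequence of non-sequential designs, the measures $E\,n^{-1}\sum_i\delta_{t_i}$ converge weakly to the distribution with density $f^*$.*

**Proof:** Define $\Omega_n$ by $\Omega_n^{2k+1}=\pi n\eta(k+v+1)(2k+1)/(dD)$. Elementary integration gives

$$\eta=\frac{D\Omega_n^{2k+1}}{\pi n}\int_0^1u^{2k}(u^{-d}-1)\,du,\tag{3.1}$$

$$\Gamma n^{-\alpha}=\frac{D\Omega_n^{2v+1}}{\pi n}\int_0^1u^{2v}(1-u^d)\,du=\eta\,\Omega_n^{-2d}+\frac{D\Omega_n^{2v+1}}{\pi n}\int_0^1u^{2v}(1-u^d)^2du.\tag{3.2}$$

We prove (1) the lower bound and the convergence of the designs, and (2) the upper bound. In both steps $\beta\in(0,1/2)$ is fixed while $n\to\infty$.

(1) Divide $[0,1]$ into $J\ge1/\beta$ equal intervals $I_j$, and let $w_j,\sigma_j$ be the values of $w,\sigma_*$ at their midpoints. Choose $J$ and $\sigma^2\in\Sigma$ so that $w/w_j$ and $\sigma^2/\sigma_j^2$ lie in $[1-\beta,1+\beta]$ on $I_j$. Let $I_j'\subset I_j$ be the concentric interval of length $L=(1-\beta)/J$. Let $0\le\chi_j\le1$ be smooth, supported in the interior of $I_j$ and equal to one on $I_j'$. Put

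$$D_\beta=\Big(\sum_jL\sigma_j\sqrt{w_j}\Big)^2,\qquad p_j=\frac{L\sigma_j\sqrt{w_j}}{\sqrt{D_\beta}},\qquad \nu_j=\frac{L\sigma_j^2}{np_j}.$$

Then $Lw_j\nu_j=p_jD_\beta/n$, and $D_\beta\to D$ as $\beta\to0$.

Let $\Omega=c_\beta\Omega_n$, with $c_\beta$ chosen below, and let $\omega$ run through the multiples of $2\pi/L$ in $[\beta\Omega,\Omega)$. Consider the random function

$$G(t)=\sum_j\chi_j(t)\sqrt{2/L}\sum_\omega(\theta_{j\omega}\cos\omega t+\theta'_{j\omega}\sin\omega t).$$

Its coefficients are independent centred normal variables, and both $\theta_{j\omega}$ and $\theta'_{j\omega}$ have variance $\tau_{j\omega}^2=\nu_j\{(\Omega/\omega)^d-1\}$.

Let $Q=\|G^{(k)}\|^2$. Terms containing derivatives of $\chi_j$ contribute $o(1)$ to $EQ$. Thus (3.1) gives

$$\limsup_n EQ\le\frac{1+\beta}{1-\beta}\,c_\beta^{2k+1}\frac{D_\beta}{D}\,\eta .$$

Choose $c_\beta$, tending to one as $\beta\to0$, so that the right side is less than $\eta$. As a quadratic form in standard normal variables, $Q$ has bounded trace and operator norm $O(\Omega^{2k}/n)=o(1)$. Hence $P(Q\le\eta)\to1$.

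Put $|\theta|_*^2=\sum w_j\omega^{2v}(\theta_{j\omega}^2+\theta_{j\omega}'^2)$. By Bessel's inequality on the intervals $I_j'$, any estimator $\hat g$ yields an estimator $\hat\theta$ with $\|\hat g-G^{(v)}\|^2\ge(1-\beta)|\hat\theta-\theta|_*^2$. Project $\hat\theta$ onto the convex set $\{Q\le\eta\}$. On this set $|\theta|_*^2=O(n^{-\alpha})$, because $\omega\ge\beta\Omega$. Also $E|\theta|_*^4=O(n^{-2\alpha})$, so the event $Q>\eta$ contributes $o(n^{-\alpha})$ to the Bayes risk. The maximum risk is therefore at least $1-\beta$ times the Bayes risk for the loss $|\cdot|_*^2$, up to $o(n^{-\alpha})$.

The rule for choosing the points does not involve $\theta$. Even for a sequential design, the posterior is thus the usual normal posterior of a linear model. If $N_j$ points fall in $I_j$, the two diagonal entries of its precision matrix that belong to $(j,\omega)$ have average at most
$$\tau_{j\omega}^{-2}+\frac{N_j}{(1-\beta)L\sigma_j^2}.$$
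Each posterior variance is at least the reciprocal of the corresponding entry. Put $x_j=EN_j/(np_j)$. Jensen's inequality now bounds the maximum risk from below by

$$(1-\beta)^2\frac{D_\beta\Omega^{2v+1}}{\pi n}\sum_jp_j\psi_\beta(x_j)-o(n^{-\alpha}),\qquad \psi_\beta(x)=\int_\beta^1\frac{u^{2v}\,du}{x+u^d/(1-u^d)} .$$

The Riemann sums converge uniformly in $x\ge0$, since the integrands are uniformly bounded and have uniformly bounded variation.

The function $\psi_\beta$ is decreasing and convex, and its second derivative on $[0,2]$ is bounded away from zero uniformly in $\beta$. Since $\sum p_jx_j\le1$,

$$\sum_jp_j\psi_\beta(x_j)\ge\psi_\beta(1)+c\sum_jp_j\min\{(x_j-1)^2,1\}.\tag{3.3}$$

Letting $\beta\to0$ and using (3.2), we obtain $\liminf n^\alpha R_n^{\rm seq}\ge\Gamma$.

If the constant $\Gamma$ is attained, the upper limit in $n$ of the last sum in (3.3) tends to zero with $\beta$. The same then holds for $\sum_j|EN_j/n-p_j|\le2\sum_j p_j(1-x_j)_+$. For non-sequential designs $EN_j$ does not depend on the prior, and the weak convergence follows.

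(2) Differentiating $\int\sigma\sqrt w$ along the segment from $\sigma_*^2$ to $\sigma^2$ gives $\int(\sigma^2-\sigma_*^2)\sqrt w/\sigma_*\le0$. Equivalently,

$$\int_0^1\sigma^2w/f^*\le D\qquad\text{for all }\sigma^2\in\Sigma.\tag{3.4}$$

In particular, $\int\sigma^2$ is bounded on $\Sigma$.

There is a smooth kernel $K$, supported in some interval $[-A,A]$ with $A\ge1$, such that

$$|1-\hat K(u)|\le(1+\beta)|u|^d,\qquad \|K^{(v)}\|_2^2\le\frac1\pi\int_0^1u^{2v}(1-u^d)^2du+\beta,\tag{3.5}$$

where $\hat K$ is the Fourier transform. To construct it, approximate $(1-|u|^d)_+$ uniformly from above by a smooth even function with values in $[0,1]$, supported in $[-2,2]$ and equal to one near zero. Its inverse transform is a Schwartz function. Cut this function off smoothly far from the origin, and restore the moments of order less than $d$ by adding small multiples of fixed test functions. The total change $\Delta$ has vanishing moments of these orders, while $\int|x|^d|\Delta|$ and $\|\Delta^{(v)}\|_2$ are arbitrarily small. This gives (3.5).

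Let $h=1/\Omega_n$. For $Ah\le t\le1-Ah$ put $K_n(t,x)=h^{-v-1}K^{(v)}((t-x)/h)$. For the remaining $t$, use bandwidth $\beta h$ and a fixed bounded one-sided kernel, supported on an interval of length one, that reproduces the $v$th derivative of polynomials of degree less than $k$.

In the interior the bias $\int K_n(t,x)g(x)dx-g^{(v)}(t)$ equals $h^d(F_h*g^{(k)})(t)$. Here $F_h=F(\cdot/h)/h$, and $F$ is integrable, supported in $[-A,A]$ and satisfies $|\hat F(u)|=|1-\hat K(u)|/|u|^d\le1+\beta$. Since $w$ is continuous, convolution with $F_h$ commutes with multiplication by $\sqrt w$ up to an operator of norm $o(1)$. Near the boundary, Taylor's formula bounds the integrated squared bias by $C(\beta h)^{2d}$, with $C$ independent of $\beta$. The squared norm of the bias is therefore at most $(1+C\beta+o(1))\eta h^{2d}$.

For the design, divide $[0,1]$ into $n'$ cells of equal $f^*$-probability. Split each cell within distance $3Ah$ of the boundary into $\lceil h^{-1/2}\rceil$ equal parts. This adds $o(n)$ cells, so we can take $n'\sim n$ with at most $n-k$ cells $\Delta_i$ in all. Draw $t_i$ uniformly from $\Delta_i$.

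Draw $k$ further points uniformly from $k$ fixed disjoint closed intervals, and let $\hat p$ be the polynomial of degree less than $k$ that interpolates these observations. Then $E\|(g-\hat p)'\|_2^2\le C$ on $\mathcal F_2$. With weights as in Gasser and Müller (1984), set

$$\hat g(t)=\hat p^{(v)}(t)+\sum_i\{Y_i-\hat p(t_i)\}\int_{\Delta_i}K_n(t,x)\,dx.$$

Subtracting $\hat p$ does not change the bias. The integral operator $K_n$ has norm $O(h^{-v})$. Replacing $g-\hat p$ by its values at the $t_i$ thus causes an error with mean square $O(h^{-2v}n^{-2})=o(n^{-\alpha})$.

The noise term is uncorrelated with these errors. By the Cauchy–Schwarz inequality its mean square is at most

$$\sum_i\int_{\Delta_i}\sigma^2\ \int_{\Delta_i}\|K_n(\cdot,x)\|^2dx\le\frac{(1+o(1))\|K^{(v)}\|_2^2\int\sigma^2w/f^*+O(h^{1/2})}{nh^{2v+1}},$$

where the $O(h^{1/2})$ term comes from the split cells. By (3.2), (3.4) and (3.5), the maximum risk is at most $(1+C\beta+o(1))\Gamma n^{-\alpha}$. It remains to let $\beta$ tend to zero sufficiently slowly. □

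The conclusion of Theorem 3.1 fails for exponents arbitrarily close to $2$.

**Theorem 3.2** *Let $r_0<r<2$, and let $\Sigma$ be a compact convex subset of $C[0,1]$ consisting of strictly positive functions.*

*(a) We have*

$$0<\liminf_{n\to\infty}n^\alpha R_n^{\rm seq}<\liminf_{n\to\infty}n^\alpha R_n^{\rm non},\qquad \limsup_{n\to\infty}n^\alpha R_n^{\rm seq}<\limsup_{n\to\infty}n^\alpha R_n^{\rm non}<\infty .$$

*In particular, no sequence of non-sequential designs is asymptotically minimax.*

*(b) If $\Sigma$ consists of one constant function, then*

$$\limsup_{n\to\infty}R_n^{\rm seq}/R_n^{\rm non}<1 .$$

*In both cases two stages of sampling suffice for the strict improvement.*

After rescaling the data we may assume that $\sigma\ge1$ on $\Sigma$, and that $\sigma\equiv1$ in (b). We first work with the bounded class

$$\mathcal G=\{g\in C^k[0,1]\mid \|\sqrt w\,g^{(k)}\|_r^2\le\eta,\ \|g\|_\infty\le b\},$$

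where $b>0$ is fixed. Since $r>1$, the Arzelà–Ascoli theorem shows that $\mathcal G$ is relatively compact in $C^{k-1}[0,1]$. We may project estimators onto the closed convex hull of $\{g^{(v)}\mid g\in\mathcal G\}$, which makes the loss bounded. For a non-sequential design $T$, possibly randomized, let $R(T)$ be its minimax risk over $\mathcal G\times\Sigma$.

The key fact is that a small second stage is worth an arbitrarily large multiple of its size.

**Proposition 3.3** *Under the assumptions of Theorem 3.2, let $C_0,M>0$. There is a $\delta_0\in(0,1)$ such that the following holds for $0<\delta\le\delta_0$ and $n\ge n_0(\delta)$. Every non-sequential design $T$ with at most $n$ points and $R(T)\le C_0n^{-\alpha}$ can be followed by a second stage of at most $\delta n$ observations in such a way that a suitable estimator satisfies*

$$\sup_{\mathcal G\times\Sigma}E\|\hat g-g^{(v)}\|^2\le R(T)-M\delta n^{-\alpha}.$$

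Two known ideas motivate the proof. Least favourable priors on $\ell^r$-balls with $r<2$ contain rare large coordinates [see Donoho and Johnstone (1994)], and sparse signals can be found by measuring suspicious locations again [see Haupt, Castro and Nowak (2011)]. Here the least favourable priors are unknown. We show instead that the posterior mean of any nearly least favourable prior must follow narrow spikes in the data. This forces posterior uncertainty on short intervals, which can be reduced with few observations.

**Proof:** The constants are chosen in the order $A,a,\rho,\delta$, and then $n$ is taken large. None of these choices depends on $T$ or on the prior below.

Divide $[0,1]$ into $J=\lceil An^{1/(2k+1)}\rceil$ equal cells $I_j$, where $A\ge1$. Fix a nonzero smooth function $0\le\varphi\le1$ supported in $(0,1)$, and put

$$\varphi_j(t)=\sqrt{J/(2n)}\ \varphi(Jt-j+1),\qquad \kappa_j=\|\varphi_j^{(v)}\|^2,\qquad\kappa=J^{2v}/n .$$

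Then

$$c_1\kappa\le\kappa_j\le C\kappa,\qquad J\kappa\ge A^{2v+1}n^{-\alpha},\qquad \|\sqrt w\,\varphi_j^{(k)}\|_r^r\le C_A/J,\tag{3.6}$$

where $c_1>0$ does not depend on $A$. Choose $A$ so that

$$10^{-5}c_1A^{2v+1}\ge2M.\tag{3.7}$$

Call a cell *light* if it contains at most $2n/J$ points of $T$. At least $J/2$ cells are light, and $\sum_i\varphi_j^2(t_i)\le1$ for each of them. We write $\sum'$ for a sum over light cells. Statements about a single light cell are conditional on $T$, while $E\sum'$ also averages over $T$. We use $\varphi_j$ also for the vector $(\varphi_j(t_i))_i$.

Draw $(G,\sigma^2)$ from a finitely supported prior on $\mathcal G\times\Sigma$, independently of $T$. Let $Y$ be the first-stage data, $p$ their marginal density given $T$, and $B\le R(T)$ the Bayes risk. Define

$$\theta_j=\frac{\langle G^{(v)},\varphi_j^{(v)}\rangle}{\kappa_j},\qquad U_j=\sum_i\varphi_j(t_i)\frac{Y_i-G(t_i)}{\sigma^2(t_i)},\qquad \iota_j=\sum_i\frac{\varphi_j^2(t_i)}{\sigma^2(t_i)} .$$

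Given $(G,\sigma)$, the $U_j$ are independent $N(0,\iota_j)$ variables, and $\iota_j\le1$ on light cells. The likelihood ratio of $Y+x\varphi_j$ with respect to $Y$ is

$$\Lambda_{j,x}(y)=\frac{p(y-x\varphi_j)}{p(y)}=E\big[\exp(xU_j-x^2\iota_j/2)\mid Y=y\big].\tag{3.8}$$

Let $m_j(y)$ and $u_j(y)$ be the posterior means of $\theta_j$ and $U_j$, and put

$$C_j(y)={\rm Cov}(\theta_j,U_j\mid Y=y),\qquad V_j(y)={\rm Var}(U_j\mid Y=y).$$

Let $\partial_j$ denote differentiation in the direction $\varphi_j$. Differentiating the finite sums in Bayes' formula gives

$$\partial_jm_j=-C_j,\qquad \partial_ju_j=E[\iota_j\mid Y=y]-V_j.\tag{3.9}$$

An omitted argument means $y=Y$.

Steps (1)–(3) construct a two-stage procedure with Bayes risk at most $R(T)-2M\delta n^{-\alpha}$. Step (4) passes to the maximum risk. We shall take $\delta\le\rho/(2M)$. If $B<R(T)-\rho n^{-\alpha}$, no second stage is needed, so we assume

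$$B\ge R(T)-\rho n^{-\alpha}.\tag{3.10}$$

(1) *The posterior mean follows spikes.* Let the $\xi_j$ be Bernoulli$(\rho)$ variables and the $s_j$ fair signs, independent of each other and of everything else. Put

$$G'=G+a\sum_j\xi_js_j\varphi_j,$$

and let $B'$ be the Bayes risk of the prior $(G',\sigma^2)$ under $T$. We bound $B'$ from above and from below.

For $1<r<2$ the derivative of $|x|^r$ is Hölder continuous of order $r-1$ with constant at most $2r$. Hence
$$|x+z|^r\le|x|^r+r|x|^{r-1}{\rm sgn}(x)z+2|z|^r.$$
Together with (3.6) and Hölder's inequality, this gives

$$\|\sqrt w\,G'^{(k)}\|_r^r\le\eta^{r/2}+\sum_j\xi_j\big(as_jb_j+2a^rC_A/J\big),\qquad |b_j|\le r\mu_j^{1-1/r}(C_A/J)^{1/r},$$

where $b_j$ depends only on $G$ and $\mu_j=\int_{I_j}|\sqrt w\,G^{(k)}|^r$. Since $\sum\mu_j\le\eta^{r/2}$, concavity gives $\sum b_j^2\le C/J$. By Hoeffding's inequality, applied conditionally on $G$, the sum exceeds $3\rho a^rC_A$ with probability at most $e^{-cJ}$. Moreover $\|G'-G\|_\infty\to0$ uniformly. For large $n$ we conclude that

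$$P(G'\notin\lambda\mathcal G)\le e^{-cJ},\qquad\text{where }\lambda=1+3\rho a^rC_A\eta^{-r/2}.$$

The minimax risk of $T$ over $\lambda\mathcal G\times\Sigma$ is at most $\lambda^2R(T)$. Indeed, fix $\sigma_0^2\in\Sigma$, divide the data by $\lambda$, and add independent normal noise of variance $(1-\lambda^{-2})\sigma_0^2(t_i)$. The new variance function belongs to $\Sigma$ by convexity.

The norm $\|G'^{(v)}\|$ is uniformly bounded, so the exceptional event costs $o(n^{-\alpha})$. Provided $\lambda\le2$, it follows that for large $n$

$$B'\le R(T)+C_A'\rho a^rn^{-\alpha},\qquad C_A'=10C_0C_A\eta^{-r/2}.\tag{3.11}$$

For the lower bound, split the loss over the cells, so that $B=\sum B_j$ and $B'=\sum B_j'$. Revealing all signs and all $\xi_i$ with $i\ne j$ can only decrease $B_j'$. It reduces the data to $Y+\xi_jx\varphi_j$, where $x=as_j$. Revealing $\xi_j$ as well reduces the risk on $I_j$ exactly to $B_j$. In particular $B_j'\ge B_j$ for every cell.

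The last reduction is the mean squared change of the posterior mean on $I_j$. We keep only its component along $\varphi_j^{(v)}$. At the data value $y$, the posterior mean of this coefficient is $m_j(y)$ if $\xi_j=0$, and $m_j(y-x\varphi_j)+x$ if $\xi_j=1$. The posterior odds of $\xi_j=1$ are $\rho\Lambda_{j,x}(y)/(1-\rho)$. Writing $\Delta_j=m_j(Y+x\varphi_j)-m_j(Y)$, we obtain

$$B_j'-B_j\ge\kappa_j\,\rho(1-\rho)\,E\,\frac{(\Delta_j-x)^2}{1-\rho+\rho\Lambda_{j,x}(Y+x\varphi_j)} .$$

For a light cell, (3.8) gives $E\Lambda_{j,x}(Y+x\varphi_j)=E\Lambda_{j,x}^2(Y)\le e^{a^2}$. The denominator therefore exceeds $2$ with probability at most $\rho e^{a^2}$. With $q_j=P(|\Delta_j|\le a/2)$ and $\rho\le1/2$, this yields

$$B_j'-B_j\ge\frac{c_1\kappa\rho a^2}{16}\,(q_j-\rho e^{a^2}).$$

Sum over the light cells, and use (3.10), (3.11) and $n^{-\alpha}\le J\kappa$. We find

$$\frac1J\,E\sum\nolimits'q_j\le\rho e^{a^2}+\frac{16(1+C_A'a^r)}{c_1a^2}.$$

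Since $r<2$, we can choose $a$ so large that the second term is at most $1/8$. Then we choose $\rho$ so small that $\rho e^{a^2}\le1/8$ and $\lambda\le2$. There are at least $J/2$ light cells, and therefore

$$E\sum\nolimits'|\Delta_j|\ge\frac a2\Big(\frac J2-\frac J4\Big)=\frac{aJ}8.\tag{3.12}$$

(2) *Selection of cells.* For a light cell let

$$W_j=\frac1{2a}\int_{-a}^a\Lambda_{j,x}(Y)\,dx.$$

Then $EW_j=1$, and $E[W_jF(Y)]$ is the average of $EF(Y+x\varphi_j)$ over $x\in[-a,a]$. Averaging over the sign $s_j$ and using (3.9) gives $E|\Delta_j|\le aE[W_j|C_j|]$. By (3.12),

$$E\sum\nolimits'W_j|C_j|\ge J/8.\tag{3.13}$$

Next we use the entropy inequality $E[\Lambda F]\le E[\Lambda\log\Lambda]+\log Ee^F$, valid for any likelihood ratio $\Lambda$. Together with (3.8) and the conditional Jensen inequality, it gives

$$-x\,Eu_j(Y+x\varphi_j)\le E[\Lambda_{j,x}\log\Lambda_{j,x}]+\log Ee^{-xu_j(Y)}\le\frac{x^2}2+\frac{x^2}2 .$$

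Apply this with $x=\pm a$ and integrate the second identity in (3.9). We obtain

$$E[W_jV_j]\le1+\frac{Eu_j(Y-a\varphi_j)-Eu_j(Y+a\varphi_j)}{2a}\le2.\tag{3.14}$$

It is essential that the constants in (3.13) and (3.14) do not depend on $A$ or $a$.

Put $\beta=\delta/48$, and define for light cells

$$\mathcal E_j=\Big\{\beta W_j\le1,\ \sum\nolimits_i'W_i\le2J\Big\},\qquad\pi_j=\beta W_j1_{\mathcal E_j}.$$

The exponentials in (3.8) belonging to different cells are conditionally independent given $(G,\sigma)$, with conditional mean one. Hence $\sum'W_i$ has, given $T$, mean at most $J$ and variance at most $Je^{a^2}$. The inequalities of Markov and Chebyshev give $P(\mathcal E_j^c)\le\beta+e^{a^2}/J$.

Jensen's inequality gives $EW_j^8\le e^{28a^2}$ and $EV_j^4\le EU_j^8\le105$. Bessel's inequality gives
$$E\sum_j{\rm Var}(\theta_j\mid Y)\le B/(c_1\kappa)\le C_0J/c_1.$$
Since $C_j^2\le V_j{\rm Var}(\theta_j\mid Y)$, the inequalities of Cauchy–Schwarz and Hölder now yield

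$$E\sum\nolimits'W_j|C_j|1_{\mathcal E_j^c}\le\Big(\frac{C_0J}{c_1}\Big)^{1/2}\Big(E\sum\nolimits'W_j^2V_j1_{\mathcal E_j^c}\Big)^{1/2}\le CJ\big(\beta+e^{a^2}/J\big)^{1/4},$$

where $C$ does not depend on $\delta$. For small $\delta$ and large $n$ this is at most $J/16$. By (3.13),

$$E\sum\nolimits'\pi_j|C_j|\ge\beta J/16.\tag{3.15}$$

Select light cells with inclusion probabilities $\pi_j$ by systematic sampling. That is, place intervals of lengths $\pi_j$ end to end, and select those that meet a uniformly shifted copy of the integers. For large $n$, at most $2\beta J+1\le4\beta J$ cells are selected.

(3) *The second stage.* Take six new observations at each first-stage point in each selected cell. This uses at most $6\cdot4\beta J\cdot2n/J=\delta n$ observations.

Let $\bar Y_i$ be the mean of the six new observations at $t_i$, and let $S_i$ be their sum of squared deviations. Given $(G,\sigma)$ these are independent, and $S_i/\sigma^2(t_i)$ has the $\chi_5^2$ distribution. Thus $3/S_i$ has mean $\sigma^{-2}(t_i)$ and second moment $3\sigma^{-4}(t_i)$. For a selected cell put

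$$\hat U_j=\sum_{t_i\in I_j}\varphi_j(t_i)(Y_i-\bar Y_i)\,\frac3{S_i}.$$

Given $(G,\sigma,Y)$, this statistic has mean $U_j$ and variance at most

$$X_j=\sum_i\varphi_j^2(t_i)\big(3\varepsilon_i^2+\tfrac12\big),$$

where the $\varepsilon_i$ are the first-stage errors. Consequently

$${\rm Cov}(\theta_j,\hat U_j\mid Y)=C_j,\qquad{\rm Var}(\hat U_j\mid Y)\le H_j:=1+V_j+E[X_j\mid Y].$$

We have $EX_j\le7/2$ and ${\rm Var}\,X_j\le9J/n$. Since $EW_j^2\le e^{a^2}$, it follows that $E[W_jX_j]\le4$ for large $n$. By (3.14),

$$E\sum\nolimits'\pi_jH_j\le7\beta J.\tag{3.16}$$

Use the estimator

$$\hat g=E[G^{(v)}\mid Y]+\sum_{j\ {\rm selected}}\frac{C_j}{H_j}(\hat U_j-u_j)\,\varphi_j^{(v)}.$$

Given $Y$, the selection is independent of $(G,\sigma)$. The corrections have disjoint supports, and the $j$th one reduces the posterior risk by at least $\kappa_jC_j^2/H_j$. By the Cauchy–Schwarz inequality, (3.15) and (3.16), the Bayes risk falls below $B$ by at least

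$$c_1\kappa\,E\sum\nolimits'\pi_j\frac{C_j^2}{H_j}\ge c_1\kappa\,\frac{(\beta J/16)^2}{7\beta J}\ge10^{-5}c_1\delta J\kappa\ge2M\delta n^{-\alpha}.$$

The last step uses (3.6) and (3.7). As $B\le R(T)$, this is the required Bayes bound.

(4) *The maximum risk.* Fix $n$ and project all estimators as described before the proposition. The set $\mathcal G\times\Sigma$ is totally bounded in $C^{k-1}[0,1]\times C[0,1]$. On it, the risk functions of all procedures with at most $2n$ observations are uniformly equicontinuous. Indeed, the loss is bounded and Lipschitz in $g^{(v)}$. Moreover, the chain rule for the Kullback–Leibler divergence shows that nearby parameters give laws that are close in total variation, uniformly over the designs.

Hence there is a finite subset on which the maximum risk of each such procedure is within $\frac12M\delta n^{-\alpha}$ of its maximum risk on the whole class. Consider the risk vectors, on this subset, of all procedures with first stage $T$ and a second stage of at most $\delta n$ observations. They form a bounded convex set, because procedures can be mixed at random.

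By the minimax theorem, the infimum of their maximum risks equals the largest Bayes risk. Steps (1)–(3) bound the latter by $R(T)-2M\delta n^{-\alpha}$. Any procedure within $\frac12M\delta n^{-\alpha}$ of the infimum has the asserted property. □

**Proof of Theorem 3.2:** We first remove the bound $b$. Fit a polynomial $\hat p$ of degree less than $k$ by least squares to $\lceil\sqrt n\rceil$ additional equidistant observations, taken in the first stage. By Taylor's formula we can fix $b$ so that $\|g-E\hat p\|_\infty\le b-1$ on $\mathcal F_r$. Then $g-\hat p\in\mathcal G$ except with probability $O(e^{-c\sqrt n})$.

Apply a procedure for $\mathcal G\times\Sigma$, with projected estimator, to the data $Y_i-\hat p(t_i)$, and add $\hat p^{(v)}$ to the result. The loss has bounded second moment, so the exceptional event costs $o(n^{-\alpha})$. Every risk bound on $\mathcal G\times\Sigma$ thus extends to $\mathcal F_r$, at the price of $\lceil\sqrt n\rceil$ observations and an error $o(n^{-\alpha})$.

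By Lemma 2.1, $R_n^{\rm non}\le C_1n^{-\alpha}$ for large $n$. Choose non-sequential designs $T_n$ with $n$ points and $R(T_n)\le R_n^{\rm non}+o(n^{-\alpha})$. We use Proposition 3.3 with $C_0=3C_1$ and $M=6C_1$, and with $\delta=1/(2m)\le\delta_0$ for a fixed integer $m\ge2$.

(a) For a large sample size $N$, let $n=\lfloor N/(1+2\delta)\rfloor$. The proposition, applied to $T_n$, gives

$$N^\alpha R_N^{\rm seq}\le(1+2\delta)\big(n^\alpha R_n^{\rm non}-6C_1\delta\big)+o(1)\le n^\alpha R_n^{\rm non}-4C_1\delta+o(1).$$

As $N$ runs through the large integers, so does $n$. This proves the strict inequalities between the lower limits and between the upper limits. Positivity follows from Theorem 3.1, since $\mathcal F_2\subset\mathcal F_r$.

(b) Now $\sigma\equiv1$. We make room for the second stage by thinning $T_n$. Order its points and form consecutive groups of $m$. Call a group *short* if its range is at most $n^{-1/2}$. At least $n/m-1-\sqrt n$ groups are short. Delete one point from each short group, and add the design of Lemma 2.1 for sample size $\lfloor n/(4m)\rfloor$. For large $n$, the resulting design $T_n'$ has at most $(1-\delta)n-\lceil\sqrt n\rceil$ points. We claim that

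$$R(T_n')\le\frac m{m-1}R(T_n)+o(n^{-\alpha}).\tag{3.17}$$

Put $\gamma=\sqrt{(m-1)/m}$, and generate independent standard normal variables $\zeta_i$. For the $m$ indices of a short group set
$$Y_i^*=\gamma\bar Y+\zeta_i-\bar\zeta.$$
Here $\bar Y$ is the mean of the $m-1$ retained observations and $\bar\zeta$ is the mean of the $m$ artificial variables. For all other indices set $Y_i^*=\gamma Y_i+\sqrt{1-\gamma^2}\,\zeta_i$.

Given $T_n$, the vector $Y^*$ is normal with identity covariance. The squared distance of its mean from $(\gamma g(t_i))_i$ is at most

$$m\,\|g'\|_1\sup_{|s-t|\le n^{-1/2}}|g(s)-g(t)|,$$

which tends to zero uniformly on $\mathcal G$. Thus $Y^*$ is within total variation distance $o(1)$ of data from the design $T_n$ with regression function $\gamma g\in\mathcal G$.

Apply to $Y^*$ an estimator for $T_n$ with maximum risk $R(T_n)+o(n^{-\alpha})$, and divide by $\gamma$. For each fixed $L$, the loss of the result, truncated at $4L^2n^{-\alpha}$, has expectation at most $\gamma^{-2}R(T_n)+o(n^{-\alpha})$.

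Project this estimate onto the ball of radius $Ln^{-\alpha/2}$ around the estimator $\tilde g$ of Lemma 2.1. If the ball contains $g^{(v)}$, the new loss is at most the truncated loss. Otherwise it is at most $4\|\tilde g-g^{(v)}\|^2$. By the fourth moment bound, this second case contributes at most $CL^{-2}n^{-\alpha}$ to the risk, with $C$ independent of $L$. Since $L$ is arbitrary, (3.17) follows.

In particular, $R(T_n')\le R_n^{\rm non}+(2C_1/m+o(1))n^{-\alpha}$, which is at most $C_0n^{-\alpha}$ for large $n$. Apply Proposition 3.3 to $T_n'$ and add the observations for $\hat p$. The total number of observations is at most $n$, and

$$R_n^{\rm seq}\le R_n^{\rm non}+\Big(\frac{2C_1}m-\frac{3C_1}m+o(1)\Big)n^{-\alpha}\le\Big(1-\frac1m+o(1)\Big)R_n^{\rm non}.$$

This proves (b). □

Exact replication is not needed in Theorem 3.2. The class $\mathcal G\times\Sigma$ is equicontinuous and the loss on it is bounded. For each $n$, repeated points can therefore be replaced by nearby distinct points at an arbitrarily small cost.

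**Example 3.4.** The $L^2$ class of Biedermann and Dette (2000) is $\mathcal F_2$ with

$$\Sigma=\Big\{\sigma^2\ \Big|\ \sigma\in{\rm Lip}_\gamma[0,1],\ \int_0^1\sigma^2\le\bar\sigma^2\Big\}$$

for some $\gamma\in(0,1]$ and $\bar\sigma>0$. This set is convex, and by the Cauchy–Schwarz inequality (S) holds with $\sigma_*^2=\bar\sigma^2w/\int w$. Thus $D=\bar\sigma^2\int w$ and $f^*=w/\int w$. By Theorem 3.1, their density yields an asymptotically minimax design among all sequential designs and all estimators. It is also the only possible limit of asymptotically minimax non-sequential designs.

Their second class is defined by the pointwise bounds $\sigma^2\le\bar\sigma^2$ and $(g^{(k)})^2w\le\eta$. For a design density $f$, their criterion satisfies

$$\max_{g,\sigma}\int_0^1\Big(\frac{\sigma^2w}f\Big)^\alpha\big\{(g^{(k)})^2w\big\}^{1-\alpha}=\bar\sigma^{2\alpha}\eta^{1-\alpha}\int_0^1\Big(\frac wf\Big)^\alpha\ge\bar\sigma^{2\alpha}\eta^{1-\alpha}\Big(\int_0^1w^{\alpha/(1+\alpha)}\Big)^{1+\alpha}.$$

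The last step is Hölder's inequality, with equality exactly when $f$ is proportional to $w^{\alpha/(1+\alpha)}$. The density proportional to $w$, which their Theorem 3.1 also asserts for this class, is therefore optimal there only for constant $w$.

Finally, take $v=0$, $w\equiv1$ and a known constant variance. The uniform distribution is asymptotically minimax for $r=2$. For every $k\ge1$ and every $1<r<2$, a two-stage procedure improves on it, and on every other non-sequential design, by a fixed factor for all large $n$. This procedure is obtained from the minimax theorem and is not explicit. The proof gives no useful numerical value for the gain, and the exact size of the gain remains open.
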